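# On the Priors with Tractable Finite-Dimensional Distributions: A Characterization of the Dirichlet and Normalized Inverse-Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine all homogeneous normalized random measures with a Lévy density whose finite-dimensional densities have a closed form. A closed form may involve arbitrary continuous functions, provided that the number of sums and products over the cells of the partition stays bounded. We prove that the only such priors are the Dirichlet process, the normalized inverse-Gaussian process and its limiting case, the normalized $1/2$-stable process. They are also the only ones for which the masses of some cells can be reduced to a statistic of bounded dimension without losing information about the other cells. For every other prior in the class, the length of a formula must grow linearly with the number of cells. The result extends to Poisson–Kingman processes. In particular, the two-parameter Poisson–Dirichlet process is tractable exactly when its index is $0$ or $1/2$.

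## 1 Introduction

The most direct description of a random probability measure $P$ is through the law of $(P(A_1),\ldots,P(A_m))$ for finite measurable partitions $A_1,\ldots,A_m$ of the sample space. Throughout, the base measure $H$ is a nonatomic probability measure, $m\ge2$, $t_i=H(A_i)>0$, and
$$\mathbb S=\Big\{z:\ z_i>0,\ \sum_{i=1}^m z_i=1\Big\}.$$
For the Dirichlet process of Ferguson (1973) with concentration parameter $a$, the density on $\mathbb S$ is
$$p(z)\propto\prod_{i=1}^m z_i^{at_i-1}. \tag{1.1}$$
For the normalized inverse-Gaussian process of Lijoi, Mena and Prünster (2005), it is
$$p(z)\propto Q^{-m/4}K_{m/2}\big(a\sqrt Q\big)\prod_{i=1}^m z_i^{-3/2},\qquad Q=\sum_{i=1}^m\frac{t_i^2}{z_i}, \tag{1.2}$$
where $K$ is a modified Bessel function. Al Labadi and Zarepour (2012) base their study of this process for large $a$ on (1.2). They conclude by noting that their method would carry over to other processes with tractable finite-dimensional distributions. We ask whether there are any others.

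We first recall the class of priors in question. Let $\rho\ge0$ be a measurable function on $(0,\infty)$ with
$$\int_0^\infty\min(1,s)\rho(s)\,ds<\infty,\qquad \int_0^\infty\rho(s)\,ds=\infty .$$
Let $(X_t)_{t\ge0}$ be the subordinator with
$$Ee^{-\lambda X_t}=e^{-t\psi(\lambda)},\qquad \psi(\lambda)=\int_0^\infty(1-e^{-\lambda s})\rho(s)\,ds .$$
For $t>0$, the variable $X_t$ has a density $f_t$ and its support is $[0,\infty)$ (Sato, 1999, Theorems 27.7 and 24.10). Let $(J_i)$ be the jumps on $[0,1]$, let $T=X_1$ be their sum, and let $(\theta_i)$ be an independent i.i.d. sequence with law $H$. Then
$$P=\sum_{i=1}^\infty\frac{J_i}{T}\,\delta_{\theta_i}$$
is a homogeneous normalized random measure with independent increments (Regazzini, Lijoi and Prünster, 2003). A concentration parameter is introduced by replacing $\rho$ with $a\rho$.

More generally, let $w:(0,\infty)\to(0,\infty)$ be measurable with $Ew(T)=1$, and reweight the underlying probability by $w(T)$. Then $P$ is a Poisson–Kingman process (Pitman, 2003), and we write $P\sim\mathrm{PK}(\rho,w,H)$. Its finite-dimensional densities are
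$$p(z)=\int_0^\infty w(r)\,r^{m-1}\prod_{i=1}^m f_{t_i}(rz_i)\,dr,\qquad z\in\mathbb S. \tag{1.3}$$
This integral does not depend on the versions chosen for the $f_{t_i}$. From now on, $p$ always denotes the function (1.3), and the problem is to decide when the integration can be carried out.

The generalized gamma Lévy densities are
$$\rho(s)=c\,s^{-1-\alpha}e^{-bs},\qquad c>0,\quad 0\le\alpha<1,\quad b\ge0,\quad \alpha+b>0. \tag{1.4}$$
The index $\alpha=0$ gives the Dirichlet process. The choice $\alpha=1/2$, $b>0$, $w=1$ gives the normalized inverse-Gaussian process. The choice $b=0$, $w(r)\propto r^{-\theta}$ gives the two-parameter Poisson–Dirichlet process (Pitman and Yor, 1997).

Few evaluations of (1.3) are known. Lamperti (1958) treats the normalized stable process with two cells. Carlton (2002) treats the two-parameter process with $\alpha=1/2$. Favaro, Hadjicharalambous and Prünster (2011) obtain further distributions on a fixed simplex by normalizing infinitely divisible variables.

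The existing characterizations concern other properties. The Dirichlet law is singled out by neutrality (Darroch and Ratcliff, 1971), and the Dirichlet process by conjugacy (James, Lijoi and Prünster, 2006). The family (1.4) is singled out by the Gibbs form of its random partitions (Cerquetti, 2008; Lijoi, Prünster and Walker, 2008). None of these distinguishes the index $1/2$. To our knowledge, it has not been shown that the list of tractable priors is complete, even within (1.4). See Lijoi, Prünster and Zhang (2026) for a recent survey of these priors.

The rest of the paper is arranged as follows. In Section 2, we define tractability and state the classification. In Section 3, we show that tractability forces $\log f_t(e^y)$ to be an exponential polynomial in $y$, first for small $t$ and then for all $t$. In Section 4, we let the concentration parameter tend to infinity and identify $\rho$. The theorems are proved in Section 5, and Section 6 contains concluding remarks. Two longer proofs are given in the Appendix.

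## 2 Priors with Tractable Finite-Dimensional Distributions

Whatever the value of $m$, formula (1.1) contains one product over the cells, and (1.2) contains one product and one sum. We retain only this feature, and we do not restrict the special functions that may appear. Since (1.3) can be infinite at the center $(t_1,\ldots,t_m)$ for some $w$, we work on $\mathbb S^*=\mathbb S\setminus\{(t_1,\ldots,t_m)\}$.

**Definition 1.** *The density $p$ has a formula of length $d$ if $p(z)=\Phi(s_1,\ldots,s_d)$ for all $z\in\mathbb S^*$, where each $s_j$ is the sum, the product, the maximum or the minimum of*
$$g_{j,i}(z_i,s_1,\ldots,s_{j-1}),\qquad i=1,\ldots,m.$$
*Here the $g_{j,i}$ are continuous real functions and $\Phi$ is an arbitrary real function. All of them may depend on the partition and on the prior.*

The second definition expresses tractability in statistical terms.

**Definition 2.** *Let $1\le k<m$. The first $k$ cells have a sufficient statistic of dimension $d$ if*
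$$p(z)=g(z_1,\ldots,z_k)\,\Phi\big(S(z_1,\ldots,z_k),z_{k+1},\ldots,z_m\big),\qquad z\in\mathbb S^*,$$
*where $S$ is continuous with values in $\mathbb R^d$, and $g$ and $\Phi$ are arbitrary real functions.*

In this case, the conditional law of the remaining masses given $P(A_1),\ldots,P(A_k)$ depends only on $S$ and on the total mass of the first $k$ cells. By neutrality, the Dirichlet process has this property with $d=0$.

**Theorem 1.** *Let $P\sim\mathrm{PK}(\rho,w,H)$. The following statements are equivalent.*

*(i) There is a $d$ such that, for every partition, $p$ has a formula of length $d$.*

*(ii) There is a $d$ such that, for every partition and every $k$, the first $k$ cells have a sufficient statistic of dimension $d$.*

*(iii) Almost everywhere, $\rho$ has the form (1.4) with $\alpha=0$ or $\alpha=1/2$.*

*If (iii) holds, one can take $d=2$ in (i) and $d=1$ in (ii). If (iii) fails, then for every $d$ there is a partition with $4d+6$ cells for which $p$ has no formula of length $d$. There is also a partition with $2d+6$ cells whose first half has no sufficient statistic of dimension $d$.*

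Theorem 1 concerns a single prior and assumes no regularity of $\rho$ or $w$. Taking $w=1$ gives the following corollary.

**Corollary 1.** *A homogeneous normalized random measure with Lévy density $\rho$ satisfies (i), or (ii), if and only if it is a Dirichlet process, a normalized inverse-Gaussian process or the normalized $1/2$-stable process.*

The next theorem shows that, for a large concentration parameter, the failure already occurs for cells of equal mass. Such cells give the weights of the finite approximation studied in Section 5 of Al Labadi and Zarepour (2012).

**Theorem 2.** *Suppose that $\rho$ does not satisfy (iii). Fix $n\ge2$ and a partition into $2n$ cells of equal $H$-measure. There is an $a_0<\infty$ such that, for every $a>a_0$ and every prior $\mathrm{PK}(a\rho,w,H)$:*

*(a) every formula for $p$ has length at least $(n-1)/2$;*

*(b) every sufficient statistic for the first $n$ cells has dimension at least $n-1$.*

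*If $\rho$ has the form (1.4) with $\alpha\notin\{0,1/2\}$, one can take $a_0=0$.*

Given their total, the first $n$ masses have only $n-1$ degrees of freedom. Thus (b) says that no reduction of dimension is possible.

**Corollary 2.** *The two-parameter Poisson–Dirichlet process and the normalized generalized gamma process satisfy (i), or (ii), if and only if $\alpha\in\{0,1/2\}$. For any other index, (a) and (b) hold for all $n\ge 2$ and all values of the remaining parameters.*

**Remark 1.** The restrictions in Definition 1 are needed for the question to have content. Without continuity, a single sum can encode all the digits of $z$. If an inner sum could depend on the index of an outer sum, then a bounded number of double sums would represent every continuous function on a compact subset of $\mathbb S$, by the superposition theorem of Kolmogorov (1957). Some assumption on the law of $T$ is also needed, since conditioning on $T=r$ turns (1.3) into a product for every $\rho$.

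**Example 1.** A short formula for one partition does not imply (iii). The lognormal law is a generalized gamma convolution (Thorin, 1977), so we can choose $\rho$ such that $\log X_{1/m}$ is standard normal. For $w=1$ and $m$ equal cells,
$$p(z)\propto\exp\Big\{-s_1-\frac{s_2}{2}+\frac{s_1^2}{2m}\Big\},\qquad s_1=\sum_{i=1}^m\log z_i,\quad s_2=\sum_{i=1}^m(\log z_i)^2 .$$
This is a formula of length 2, so the threshold $a_0$ in Theorem 2 cannot be omitted in general. By Theorem 1, no formula of bounded length covers all partitions for this prior.

## 3 Tractability and Exponential Polynomials

Put
$$u_t(y)=y+\log f_t(e^y),\qquad y\in\mathbb R,$$
so that $e^{u_t}$ is the density of $\log X_t$.

An *exponential polynomial* is a real function given by a finite sum $\sum_j q_j(y)e^{\lambda_jy}$, with distinct complex exponents $\lambda_j$ and nonzero complex polynomials $q_j$. This representation is unique. The *order* of the function is the dimension of the span of its translates. When $u_t$ agrees almost everywhere with an exponential polynomial, we always use that version. We need three elementary facts.

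**(E1)** A translation-invariant space of distributions on $\mathbb R$ of finite dimension $r$ is closed under differentiation. By the Cayley–Hamilton theorem, its elements solve one linear differential equation of order $r$ with constant coefficients. They are therefore exponential polynomials.

**(E2)** Collecting the dominant terms of a nonzero exponential polynomial $v$ gives
$$v(y)=e^{-\beta y}|y|^k\big(A(y)+o(1)\big),\qquad y\to-\infty .$$
Here $-\beta$ is the least real part of an exponent, and $A$ is a nonzero real trigonometric polynomial with arbitrary real frequencies. Since $A$ is almost periodic, it does not tend to zero. Hence $v(y)\to0$ as $y\to-\infty$ only if all exponents have positive real part. Similarly, $v(y)\to0$ as $y\to+\infty$ only if all exponents have negative real part.

**(E3)** Let $v$ be smooth on $J=(-\infty,y^*)$, where $y^*\le\infty$. If $v$ is a pointwise limit of exponential polynomials of order at most $r$, then $v$ is an exponential polynomial on $J$.

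To verify (E3), note that the identities $\det[v(y_i+x_j)]_{i,j=0}^r=0$, for $y_i\in J$ and $x_j\le0$, pass to the limit. The functions $v(\cdot+x)$, $x\le0$, therefore span a space of dimension at most $r$. This space contains $v,v',\ldots,v^{(r)}$, which must be linearly dependent.

**Lemma 1.** *For every $t>0$, the function $u_t$ is locally integrable.*

*Proof.* A convolution of two nonnegative integrable functions is lower semicontinuous, being the increasing limit of the continuous convolutions of their truncations. Thus $f_{t/2}=f_{t/4}*f_{t/4}$ has a lower semicontinuous version. The set $O=\{f_{t/2}>0\}$ is open, and it is dense in $(0,\infty)$ because the support of $X_{t/2}$ is $[0,\infty)$.

For $x>0$, the sets $O$ and $x-O$ meet in a nonempty open subset of $(0,x)$. Hence $f_t=f_{t/2}*f_{t/2}$ is positive and lower semicontinuous on $(0,\infty)$, and $u_t$ is locally bounded below. Finally, $u_t\le e^{u_t}$, which is integrable. $\square$

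Call a partition *paired* if $m=2n$ with $n\ge2$ and $t_{n+i}=t_i$ for $i\le n$. For such a partition, (1.3) is an inner product between the two halves. This allows us to remove the integral.

**Lemma 2.** *Consider a paired partition. Suppose either that $p$ has a formula of length $d$, and put $D=2d$, or that the first $n$ cells have a sufficient statistic of dimension $d$, and put $D=d$. Then, for all $x\in\mathbb R^n$, the distributions*
$$u_{t_1}''(x_1+\cdot),\ \ldots,\ u_{t_n}''(x_n+\cdot)$$
*span a space of dimension at most $D+1$.*

*Proof.* Let $\Sigma$ be the hypersurface $\{x\in\mathbb R^n:\sum_ie^{x_i}=1/2\}$ with the point $(\log t_1,\ldots,\log t_n)$ removed. For $x,x'\in\Sigma$, write $p[x,x']$ for the value of $p$ at
$$(e^{x_1},\ldots,e^{x_n},e^{x_1'},\ldots,e^{x_n'})\in\mathbb S^*.$$
This value is finite by assumption. We first construct a continuous map $\tau:\Sigma\to\mathbb R^D$ such that
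$$\tau(x)=\tau(x')\quad\Longrightarrow\quad p[x,x]\,p[x',x']=p[x,x']\,p[x',x]. \tag{3.1}$$

For a sufficient statistic, take $\tau(x)=S(e^{x_1},\ldots,e^{x_n})$. For a formula, evaluate it at $[x,x]$. Each $s_j$ is obtained by combining two partial results, one from the first $n$ cells and one from the last $n$. Let $\tau(x)$ list these $2d$ partial results. If $\tau(x)=\tau(x')$, induction on $j$ shows that $s_j$ has the same value at the four points in (3.1). Hence $p$ has the same value at these points, and (3.1) holds.

Now put $F_x(s)=\exp\sum_{i=1}^nu_{t_i}(x_i+s)$. The substitution $r=e^s$ in (1.3) gives
$$p[x,x']\prod_{i=1}^ne^{x_i+x_i'}=\int_{\mathbb R}F_x(s)F_{x'}(s)\,w(e^s)\,ds .$$
The right side of (3.1) is thus the case of equality in the Cauchy–Schwarz inequality. Since $w>0$, and $F_x,F_{x'}>0$ almost everywhere, $\tau(x)=\tau(x')$ implies that
$$\sum_{i=1}^nu_{t_i}(x_i+s)-\sum_{i=1}^nu_{t_i}(x_i'+s)\quad\text{is constant for almost every } s. \tag{3.2}$$

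Suppose that the span in the statement has dimension $r\ge2$ at $x$. A common shift of the $x_i$ does not change $r$, so we may assume $\sum_ie^{x_i}=1/2$. Choose $\eta_1,\ldots,\eta_r\in C_c^\infty(\mathbb R)$ such that the matrix with entries $\langle u_{t_i}''(x_i+\cdot),\eta_l\rangle$ has rank $r$. Define the smooth map $\Psi:\mathbb R^n\to\mathbb R^r$ by
$$\Psi_l(\xi)=\sum_{i=1}^n\int u_{t_i}(\xi_i+s)\,\eta_l'(s)\,ds .$$
Its Jacobian at $x$ is the negative of that matrix. The Jacobian therefore has rank $r$ near $x$, and in particular at some point of $\Sigma$. There the restriction of $\Psi$ to $\Sigma$ has rank at least $r-1$. Consequently, $\Psi$ is injective on some embedded $(r-1)$-dimensional disc in $\Sigma$.

Since $\int\eta_l'=0$, (3.2) shows that $\tau(\xi)=\tau(\xi')$ implies $\Psi(\xi)=\Psi(\xi')$. So $\tau$ is a continuous injection of the disc into $\mathbb R^D$. By invariance of domain, $r-1\le D$. $\square$

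**Remark 2.** The four-point argument leading to (3.1) comes from communication complexity (Yao, 1979; see Abelson, 1980, for real variables). The passage from (3.2) to a finite-dimensional span adapts the classical theory of sufficiency in location families. See Dynkin (1951), Ferguson (1962) and, for continuous statistics, Barndorff-Nielsen and Pedersen (1968). That theory leaves infinitely many candidates for each $f_t$, including the lognormal and generalized inverse-Gaussian densities. The remaining task is to find out which candidates form a convolution semigroup.

Lemma 2 will give information only for small $t$. The next two results extend it to all $t$. Both are proved in the Appendix.

**Lemma 3.** *Suppose that $u_t$ is an exponential polynomial. Then there is a function $M(y)=e^{-\beta y}|y|^k$, with either $\beta>0$ and $k\ge0$, or $\beta=0$ and $k\ge1$, such that*
$$-\infty<\liminf_{y\to-\infty}\frac{u_t(y)}{M(y)}\le\limsup_{y\to-\infty}\frac{u_t(y)}{M(y)}<0 .$$
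*The function $M$ is the same for all $t$ for which $u_t$ is an exponential polynomial.*

**Proposition 1.** *Let $V$ be a finite-dimensional space of exponential polynomials and let $t_0>0$. If $u_t\in V$ for all $t\in(0,t_0)$, then $u_t\in V$ for all $t>0$.*

## 4 Asymptotic Properties for a Large Concentration Parameter

Replacing $\rho$ with $a\rho$ replaces $f_t$ with $f_{at}$, so a large concentration parameter corresponds to large $t$. We begin with the fact that singles out the index $1/2$.

**Lemma 4.** *Let $\rho$ have the form (1.4) with $0<\alpha<1$. If $u_t$ is an exponential polynomial for some $t$, then $\alpha=1/2$.*

*Proof.* Let $\varphi$ be the positive stable density of index $\alpha$. The density $f_t$ is obtained from $\varphi$ by scaling and exponential tilting. Hence $v(y)=\log\varphi(e^y)$ is an exponential polynomial. There are positive constants $c_1,c_2,c_3$ such that
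$$\varphi(x)\sim c_1x^{-1-\alpha}\quad(x\to\infty),\qquad \varphi(x)\sim c_2\,x^{-\frac{2-\alpha}{2-2\alpha}}\exp\big\{-c_3x^{-\frac{\alpha}{1-\alpha}}\big\}\quad(x\to0)$$
(Zolotarev, 1986, Sections 2.4 and 2.5).

By the first relation, $v(y)+(1+\alpha)y-\log c_1\to0$ as $y\to+\infty$. By (E2), the part of $v$ with exponent zero is therefore $\log c_1-(1+\alpha)y$. By the second relation,
$$v(y)+c_3e^{-\alpha y/(1-\alpha)}+\frac{2-\alpha}{2-2\alpha}\,y-\log c_2\to0,\qquad y\to-\infty .$$
So the same part equals $\log c_2-\frac{2-\alpha}{2-2\alpha}y$. Comparing the coefficients of $y$ gives $2-2\alpha^2=2-\alpha$, that is, $\alpha=1/2$. $\square$

**Proposition 2.** *Suppose that, for some $r$ and for all $t$ in an unbounded set $\mathcal T$, the function $u_t$ is an exponential polynomial of order at most $r$. Then $\rho$ satisfies (iii) of Theorem 1.*

*Proof.* Fix $\lambda>0$ and put $x=\psi'(\lambda)$ and $\sigma^2=-\psi''(\lambda)$. The tilted densities $e^{t\psi(\lambda)-\lambda s}f_t(s)$ form a convolution semigroup with mean $tx$ and variance $t\sigma^2$. We first check that the local central limit theorem applies to them.

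Fix $t_*\in\mathcal T$. By Lemma 3, $f_{t_*}(s)\le s^{\varepsilon-1}$ near zero for some $\varepsilon>0$. For large $y$ we have $|u_{t_*}'(y)|\le e^{By}$ with some $B>0$. Thus $u_{t_*}\ge u_{t_*}(y)-1$ on $[y-e^{-By},y]$. Since $\int e^{u_{t_*}}=1$, this gives $e^{u_{t_*}(y)}\le e^{1+By}$, so $f_{t_*}$ grows at most polynomially at infinity.

It follows that the tilted density at time $t_*$ belongs to $L^q$ for some $q\in(1,2]$. By the Hausdorff–Young inequality, some power of the modulus of its characteristic function is integrable. Under this condition and finite variance, the standardized densities converge uniformly to the standard normal density (Feller, 1971, Section XV.5; the proof by Fourier inversion applies unchanged to real $t\to\infty$).

Evaluating at the mean, we obtain, as $t\to\infty$ in $\mathcal T$,
$$\log f_t(tx)=-tI(x)-\tfrac12\log(2\pi t)+\tfrac12\log I''(x)+o(1). \tag{4.1}$$
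Here $I(x)=\psi(\lambda)-\lambda x$, so that $I'(x)=-\lambda$ and $I''(x)=1/\sigma^2$. Since $\psi'(\infty)=0$, the values $y=\log x$ fill an interval $J=(-\infty,y^*)$ as $\lambda$ varies.

The functions
$$\ell_t(y)=\log f_t(te^y)=u_t(y+\log t)-y-\log t,\qquad t\in\mathcal T,$$
are exponential polynomials of bounded order. By (4.1) and (E3),
$$v_1(y)=I(e^y)=-\lim_{t}\ell_t(y)/t$$
is an exponential polynomial on $J$. The functions $2\ell_t+2tv_1+\log(2\pi t)$ then also have bounded order. By (4.1) and (E3) again, their limit $v_2(y)=\log I''(e^y)$ is an exponential polynomial on $J$.

On $J$ we have
$$e^{v_2(y)}=e^{-2y}\big(v_1''(y)-v_1'(y)\big).$$
Both sides extend to entire functions, so the identity holds on $\mathbb C$. The right side is of exponential type, and hence $\operatorname{Re}v_2(y)\le C(1+|y|)$ on $\mathbb C$. By the Borel–Carathéodory inequality, $v_2$ is affine. Thus there are $\kappa>0$ and $\gamma\in\mathbb R$ such that
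$$-\psi''(\lambda)=\kappa\,\psi'(\lambda)^{\gamma},\qquad\lambda>0. \tag{4.2}$$

If $\gamma<1$, then $(\psi')^{1-\gamma}$ is affine with negative slope, which contradicts $\psi'>0$. If $\gamma=1$, then $\psi$ is bounded, which contradicts $\int\rho=\infty$. So $\gamma>1$, and
$$\psi'(\lambda)=C(\lambda+b)^{\alpha-1}$$
with $b\ge0$ and $\alpha=1-1/(\gamma-1)<1$. Since $\psi$ is unbounded, $\alpha\ge0$. Since $\psi$ is finite, $b>0$ when $\alpha=0$.

As $\psi'$ is the Laplace transform of $s\rho(s)$, the density $\rho$ has the form (1.4). Lemma 4 now gives $\alpha\in\{0,1/2\}$. $\square$

**Remark 3.** Expansion (4.1) is the saddlepoint approximation of Daniels (1954). Equation (4.2) describes the power variance functions classified by Bar-Lev and Enis (1986). Daniels (1980) showed that the normal, gamma and inverse-Gaussian laws are the only ones for which the renormalized saddlepoint approximation is exact. Proposition 2 arrives at the same positive laws without assuming that any approximation is exact.

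## 5 Proofs of the Characterization Theorems

*Proof of Theorem 1.* Assume (iii). If $\alpha=0$, substituting the gamma densities in (1.3) gives (1.1) with $a=c$, whatever the function $w$. This is a formula of length 1, and a constant statistic is sufficient.

If $\alpha=1/2$, write $c=a/\sqrt{2\pi}$. Then
$$f_t(x)=\frac{at}{\sqrt{2\pi}}\,x^{-3/2}\exp\Big\{at\sqrt{2b}-bx-\frac{a^2t^2}{2x}\Big\}.$$
With $Q$ as in (1.2), we obtain
$$p(z)\propto\Big(\prod_{i=1}^mz_i^{-3/2}\Big)\int_0^\infty w(r)\,r^{-m/2-1}\exp\Big\{-br-\frac{a^2Q}{2r}\Big\}\,dr .$$
On $\mathbb S^*$ we have $Q-1=\sum_i(z_i-t_i)^2/z_i>0$. The integrand is then at most a constant times $w(r)f_1(r)$, so the integral is finite. It depends on $z$ only through $Q$. Hence $p$ has a formula of length 2, and $S=\sum_{i\le k}t_i^2/z_i$ is sufficient. This proves (i) and (ii) with the stated values of $d$.

For the converse, make one of the following two assumptions.

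- Every partition with $4d+6$ cells has a formula of length $d$. In this case put $D=2d$.
- The first half of every partition with $2d+6$ cells has a sufficient statistic of dimension $d$. In this case put $D=d$.

We show that either assumption implies (iii), which proves all the remaining assertions. In both cases Lemma 2 applies to every paired partition with $n=D+3$.

Let $t_0=1/(2D+4)$. Any $t_1,\ldots,t_{D+2}\in(0,t_0)$ have sum less than $1/2$. Since $H$ is nonatomic, they are the first $D+2$ masses of such a paired partition. By Lemma 2, any $D+2$ members of the family
$$\{u_t''(x+\cdot):\ 0<t<t_0,\ x\in\mathbb R\}$$
are linearly dependent. The span of this family is therefore finite-dimensional, and it is translation-invariant.

By (E1), the functions $u_t$, $t<t_0$, all solve one linear differential equation with constant coefficients. Let $V$ be its space of real solutions. By Proposition 1, $u_t\in V$ for every $t>0$. Since $V$ is translation-invariant, each $u_t$ has order at most $\dim V$. Proposition 2 now gives (iii). $\square$

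*Proof of Theorem 2.* Suppose that (a) or (b) fails for some $a$ and $w$. Then Lemma 2 applies to the Lévy density $a\rho$ with $D\le n-2$. It shows that any $n$ translates of $u_{a/(2n)}''$ are linearly dependent. By (E1), $u_{a/(2n)}$ is an exponential polynomial of order at most $n+1$.

Since $\rho$ does not satisfy (iii), Proposition 2 shows that the set of such $a$ is bounded. If $\rho$ has the form (1.4) with $\alpha\notin\{0,1/2\}$, Lemma 4 shows that this set is empty. $\square$

## 6 Concluding Remarks

Theorem 1 explains why the normalized inverse-Gaussian process has had no successor among homogeneous normalized random measures. Introducing new special functions cannot produce one, because Definition 1 already allows all continuous functions. For the other priors, arguments based on a formula such as (1.2) have to be replaced by arguments that keep the integral in (1.3) or work with the unnormalized measure. See Zhang, Feng and Hu (2024) for large-parameter asymptotics of general homogeneous normalized random measures.

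Our results do not exclude multiple series, or special functions whose number of arguments grows with $m$. They also do not cover non-homogeneous random measures, since Lemma 2 uses two groups of cells with the same law. Whether the same list is complete in that larger class remains open.

## Appendix

**Proof of Lemma 3.** By (E2), $u_t(y)=M(y)(A(y)+o(1))$ as $y\to-\infty$, where $M(y)=e^{-\beta y}|y|^k$ and $A\not\equiv0$ is a trigonometric polynomial. Since $e^{u_t}$ is integrable, $u_t$ is unbounded near $-\infty$. Hence $\beta>0$, or $\beta=0$ and $k\ge1$. In either case $M(y)\ge|y|$ near $-\infty$.

Also $A\le0$. Otherwise, by almost periodicity, $u_t$ would be positive on infinitely many disjoint intervals of a fixed length. Since $A$ is bounded, the first assertion reduces to $\sup A<0$.

Let $\Delta_j=[e^{-\sqrt{j+1}},e^{-\sqrt j}]$. Since $\rho$ has infinite mass near zero, $\int_{\Delta_j}\rho\ge j^{-2}$ for infinitely many $j$. Restrict attention to these $j$, and put $y_j=-\sqrt{j+1}$ and $\delta_j=e^{y_j}$. Along a subsequence, $A(y_j+\cdot)$ converges uniformly on $\mathbb R$ to a trigonometric polynomial $B$, which has the same supremum and infimum as $A$.

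Then $u_t(y_j+s)/M(y_j)\to e^{-\beta s}B(s)$ uniformly on compact sets. Put $R(x)=x^{-\beta}B(\log x)$. For every nondegenerate compact interval $E\subset(0,\infty)$, it follows that
$$\frac{1}{M(y_j)}\log\Pr(X_t\in\delta_jE)\to\max_ER. \tag{A.1}$$

We use the identity
$$\int_0^\infty xG(x)f_t(x)\,dx=t\int_0^\infty\!\!\int_0^\infty G(x+s)\,f_t(x)\,s\rho(s)\,dx\,ds,\qquad G\ge0.$$
It holds because both sides equal $t\psi'(\lambda)e^{-t\psi(\lambda)}$ when $G(x)=e^{-\lambda x}$.

Let $E'\subset(0,\infty)$ be a compact interval containing $E+1$ in its interior, and take $G$ to be the indicator of $\delta_jE'$. The intervals $\Delta_j/\delta_j$ shrink to the point 1. Restricting the integral to $s\in\Delta_j$ gives, for large $j$,
$$(\max E')\Pr(X_t\in\delta_jE')\ge t\,j^{-2}\Pr(X_t\in\delta_jE).$$
Since $\log j=o(M(y_j))$, (A.1) yields $\max_{E'}R\ge\max_ER$. Shrinking both intervals, we find that $R(x+1)\ge R(x)$ for all $x>0$.

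By Taylor's formula, as $x\to\infty$,
$$0\le x^{\beta+1}\big(R(x+1)-R(x)\big)=(B'-\beta B)(\log x)+O(1/x).$$
The function $B'-\beta B$ is almost periodic, so it is nonnegative everywhere. Therefore
$$B(y)\le e^{-\beta s}B(y+s),\qquad y\in\mathbb R,\ s\ge0.$$
Since $B\le0$ and $B\not\equiv0$, there are $\varepsilon,L>0$ such that every interval of length $L$ contains a point where $B\le-\varepsilon$. Hence $B\le-\varepsilon e^{-\beta L}$ on $\mathbb R$, and $\sup A<0$.

It remains to compare different values of $t$. Write $M_t$ for the function associated with $u_t$. As $y\to-\infty$, the quantity $-\log\Pr(X_t\le e^y)$ lies between two positive multiples of $M_t(y)$. Indeed, integrating $e^{u_t}$ over $[y-1,y]$ bounds the probability from below. For the upper bound, use
$$u_t(s)\le-cM_t(s)\le-\tfrac c2M_t(y)-\tfrac c2|s|,\qquad s\le y .$$

Now suppose that $u_{t'}$ is also an exponential polynomial, and choose an integer $N\ge t'/t$. Then
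$$\Pr(X_{t'}\le x)\ge\Pr(X_{Nt}\le x)\ge\Pr(X_t\le x/N)^N .$$
Thus $M_{t'}=O(M_t)$. By symmetry $M_t=O(M_{t'})$, and so $M_t=M_{t'}$. $\square$

**Proof of Proposition 1.** It is enough to show that $u_t\in V$ for $t<2t_0$, since the argument can then be repeated. Let $M$ be the function in Lemma 3, and put
$$W=\{v\in V:\ v=O(M)\text{ as }y\to-\infty\},\qquad U=\Big\{v\in W:\ \limsup_{y\to-\infty}\frac{v(y)}{M(y)}<0\Big\}.$$
The expression $\sup_{y\le-1}|v(y)|/M(y)$ is a norm on $W$, so $U$ is open in $W$. By Lemma 3, $u_t\in U$ for $t<t_0$.

*Step 1: the curve $t\mapsto u_t$ is continuously differentiable on $(0,t_0)$.* Take a nonzero, nonnegative $\chi\in C_c^\infty(\mathbb R)$. A nonzero element of $W$ cannot vanish on an interval. Hence the function $v\mapsto\int\chi e^v$ has a positive definite Hessian everywhere on $W$, and its gradient is a diffeomorphism onto an open set.

In a basis $v_1,\ldots,v_N$ of $W$, the gradient at $u_t$ has coordinates $EG_l(X_t)$, where $G_l(x)=(\chi v_l)(\log x)$. Each $G_l$ is smooth with compact support, so these expectations are continuously differentiable in $t$ by Dynkin's formula. This proves the claim. Write $\dot u_t\in W$ for the derivative.

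*Step 2: convolution is analytic on $U$.* For $v\in U$, let $f[v](x)=e^{v(\log x)}/x$. For $x>0$, define
$$C_x(v,\tilde v)=\int_0^xf[v](r)\,f[\tilde v](x-r)\,dr,\qquad v,\tilde v\in U.$$
On a small complex neighborhood of a point of $U$, there is a $c>0$ such that $|e^{v(y)}|\le e^{-cM(y)}$ near $-\infty$, uniformly in $v$. Near each endpoint of $(0,x)$, one factor of the integrand is therefore dominated by a fixed integrable function, and the other is bounded. It follows that $C_x$ is real analytic on $U\times U$. It is also positive, and splitting the integral at $x/2$ shows that it is continuous in $x$.

For $s,t<t_0$, the function $x\mapsto C_x(u_s,u_t)$ is thus the continuous version of $f_{s+t}$. In particular, it depends on $s$ and $t$ only through $s+t$. Equating the two partial derivatives gives
$$D_2C_x(u_s,u_t)\,\dot u_t=D_1C_x(u_s,u_t)\,\dot u_s, \tag{A.2}$$
where $D_1$ and $D_2$ denote the differentials in the two arguments.

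*Step 3: the curve is analytic.* Fix $s,t_*\in(0,t_0)$. For $v\in W$, we have
$$D_2C_x(u_s,u_{t_*})v=(f_s*h_v)(x),\qquad h_v(r)=v(\log r)f_{t_*}(r).$$
The function $h_v$ is integrable near zero, because $Me^{-cM}$ is integrable near $-\infty$. At infinity, $v(\log r)$ grows at most polynomially. Hence $h_v$ has a Laplace transform on $(0,\infty)$. If $f_s*h_v$ vanishes identically, so does this transform, and then $v=0$.

The linear functionals $D_2C_x(u_s,u_{t_*})$, $x>0$, therefore span the dual of $W$. Choose $x_1,\ldots,x_N$ for which they form a basis. For $t$ near $t_*$, the equations (A.2) at these $N$ points can be solved for $\dot u_t$. Since $s$ is fixed, the result is an autonomous equation
$$\dot u_t=\Xi(u_t),$$
where $\Xi$ is real analytic near $u_{t_*}$. Solutions of analytic differential equations are analytic. As $t_*$ was arbitrary, $t\mapsto u_t$ is analytic on $(0,t_0)$.

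*Step 4: continuation.* By Steps 2 and 3, for each $y$ the function
$$t\mapsto u_{2t}(y)=y+\log C_{e^y}(u_t,u_t)$$
is analytic on $(0,t_0)$. Let $\Lambda$ be a finite linear combination of point evaluations that vanishes on $V$. Then $\Lambda(u_{2t})$ is analytic on $(0,t_0)$ and equals zero for $t<t_0/2$. It is therefore zero for all $t<t_0$.

Since $V$ is finite-dimensional, a function annihilated by every such $\Lambda$ belongs to $V$. Thus $u_{2t}\in V$ for all $t<t_0$. $\square$

## References

Abelson, H. (1980). Lower bounds on information transfer in distributed computations. *Journal of the ACM*, 27, 384–392.

Al Labadi, L., and Zarepour, M. (2012). On some asymptotic properties and an almost sure approximation of the normalized inverse-Gaussian process. arXiv preprint.

Bar-Lev, S.K., and Enis, P. (1986). Reproducibility and natural exponential families with power variance functions. *The Annals of Statistics*, 14, 1507–1522.

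Barndorff-Nielsen, O., and Pedersen, K. (1968). Sufficient data reduction and exponential families. *Mathematica Scandinavica*, 22, 197–202.

Carlton, M.A. (2002). A family of densities derived from the three-parameter Dirichlet process. *Journal of Applied Probability*, 39, 764–774.

Cerquetti, A. (2008). On a Gibbs characterization of normalized generalized Gamma processes. *Statistics and Probability Letters*, 78, 3123–3128.

Daniels, H.E. (1954). Saddlepoint approximations in statistics. *The Annals of Mathematical Statistics*, 25, 631–650.

Daniels, H.E. (1980). Exact saddlepoint approximations. *Biometrika*, 67, 59–63.

Darroch, J.N., and Ratcliff, D. (1971). A characterization of the Dirichlet distribution. *Journal of the American Statistical Association*, 66, 641–643.

Dynkin, E.B. (1951). Necessary and sufficient statistics for a family of probability distributions. *Uspekhi Matematicheskikh Nauk*, 6, 68–90.

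Favaro, S., Hadjicharalambous, G., and Prünster, I. (2011). On a class of distributions on the simplex. *Journal of Statistical Planning and Inference*, 141, 2987–3004.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Volume II, second edition. Wiley, New York.

Ferguson, T.S. (1962). Location and scale parameters in exponential families of distributions. *The Annals of Mathematical Statistics*, 33, 986–1001.

Ferguson, T.S. (1973). A Bayesian analysis of some nonparametric problems. *The Annals of Statistics*, 1, 209–230.

James, L.F., Lijoi, A., and Prünster, I. (2006). Conjugacy as a distinctive feature of the Dirichlet process. *Scandinavian Journal of Statistics*, 33, 105–120.

Kolmogorov, A.N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, 114, 953–956.

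Lamperti, J. (1958). An occupation time theorem for a class of stochastic processes. *Transactions of the American Mathematical Society*, 88, 380–387.

Lijoi, A., Mena, R.H., and Prünster, I. (2005). Hierarchical mixture modeling with normalized inverse-Gaussian priors. *Journal of the American Statistical Association*, 100, 1278–1291.

Lijoi, A., Prünster, I., and Walker, S.G. (2008). Investigating nonparametric priors with Gibbs structure. *Statistica Sinica*, 18, 1653–1668.

Lijoi, A., Prünster, I., and Zhang, J. (2026). Ferguson's Dirichlet process breakthrough: a lasting legacy. arXiv:2606.24519.

Pitman, J. (2003). Poisson–Kingman partitions. In *Statistics and Science: A Festschrift for Terry Speed*, IMS Lecture Notes–Monograph Series, 40, 1–34.

Pitman, J., and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *The Annals of Probability*, 25, 855–900.

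Regazzini, E., Lijoi, A., and Prünster, I. (2003). Distributional results for means of normalized random measures with independent increments. *The Annals of Statistics*, 31, 560–585.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Thorin, O. (1977). On the infinite divisibility of the lognormal distribution. *Scandinavian Actuarial Journal*, 1977, 121–148.

Yao, A.C. (1979). Some complexity questions related to distributive computing. *Proceedings of the 11th ACM Symposium on Theory of Computing*, 209–213.

Zhang, J., Feng, S., and Hu, Y. (2024). Large parameter asymptotic analysis for homogeneous normalized random measures with independent increments. arXiv:2403.14032.

Zolotarev, V.M. (1986). *One-Dimensional Stable Distributions*. American Mathematical Society, Providence.
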